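\documentclass[12pt]{article}
\usepackage[a4paper, total={6.5in, 9.5in]}{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Symmetric Equilibria of the Strategic Wald Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In the strategic Wald problem of Bai (2022), two players privately pay for conclusive Poisson signals before choosing a safe action or a risky action with a first-mover advantage. No news is good news, and coming second is still profitable in the good state. I show that a symmetric equilibrium exists for all such signal rates, all positive costs and all priors. It is unique if a tie costs at least half as much as coming second, and the factor one half is sharp. Under an explicit smallness condition on the cost, I list all symmetric equilibria. The list removes the restriction on signal rates in Bai's main theorem, adds two kinds of equilibrium, and corrects several of its claims. As the cost vanishes, at a fixed prior below an explicit cutoff, mistakes in the random stopping equilibrium disappear if and only if bad news arrives at most twice as fast as good news.
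\end{abstract}

\section{Introduction}

A firm that tests a new product for another month is less likely to launch a failure. It is also more likely to find that a rival has already committed to the same market. If tests and commitments are both secret, the firm has to decide how long to test from its conjecture about the rival alone. A scientist deciding whether to run one more experiment before submitting a paper is in the same position. One would like to know whether equilibrium pins down these conjectures, and whether cheap information is enough to prevent hasty decisions.

\citet{Bai} models this situation as a Wald problem with two players. Each pays a flow cost $c$ for a signal that reveals the high state at rate $a$ and the low state at rate $b>a$. Each eventually takes a safe or a risky action, which the rival does not see. The main theorem of that paper assumes that $b<2a$ and that $c$ is small. It asserts that five kinds of symmetric equilibrium exist on five ranges of priors. It does not say whether there are others. The present paper studies the whole set of symmetric equilibria of the same model.

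The first result, Theorem~\ref{thm:unique}, holds for all $b>a>0$, all $c>0$ and all priors. A symmetric equilibrium exists, and it is determined by a single number, the probability of taking the risky action at time zero. If a tie costs at least half as much as coming second, there is exactly one symmetric equilibrium. No smaller fraction would do.

The second result, Theorem~\ref{thm:list}, lists all symmetric equilibria when $c$ satisfies an explicit smallness condition. It allows any $b>a$ and any tie penalties admitted by the model. Two kinds of equilibrium in the list are absent from Bai's theorem. In one, both players start learning and, at a fixed later date, give up with positive probability, although their beliefs have improved. In the other, they randomise between taking the risky action at once and learning.

The list also shows that Bai's theorem needs correcting. For small $c$, randomising between the two actions without learning is never an equilibrium, and the immediate risky action needs a higher prior than the one stated there. The argument for those claims considers only very short periods of learning, whereas the profitable deviation is a long one. The date at which random stopping begins is also unique, contrary to the continuum of dates behind Bai's Corollary~1.

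Two further results follow. As $c\to0$, at a fixed prior below an explicit cutoff, the probability of wrongly taking the risky action in the random stopping equilibrium tends to zero if $b\le2a$. If $b>2a$, it has a positive limit, which I compute. In addition, under the smallness condition and on an interval of priors, this equilibrium is the only one even when asymmetric profiles are allowed.

\paragraph{Related literature}
The single-agent problem goes back to \citet{Wald}; see \citet{CM} for a version with Poisson signals. The closest paper is \citet{Bai}, and I know of no later analysis of its game. I take from it the model, the indifference equation for random stopping, and the observation that the risky action has no atoms at positive dates. Its two-period example already has players who mix between acting and learning. Preemption with private information or learning is also studied by \citet{HS}, \citet{Sh}, \citet{HKO} and \citet{BLM}, in models where the preempting move is observed. Hidden moves make the present game closer to the silent duels in \citet{Karlin}. \citet{CZ} prove existence in a mean field game of sequential testing in which the interaction is through the signals.

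The uniqueness proof starts from the monotonicity argument of \citet{LL}, which also underlies the stable games of \citet{HoS}. \citet{BZ} and \citet{BCZ} apply it to rewards that depend on rank, and the former note the role of counting ties with weight one half. Here monotonicity is not strict and best replies are not unique, so that argument does not finish the proof. I apply it date by date and combine it with a comparison argument that runs backwards in time. Existence is obtained from finite approximations, in the manner of \citet{DM}.

\section{The model}

\subsection{Model setup}

The state is $\omega\in\{H,L\}$, and two players share the prior $p_0\in(0,1)$ on $H$. Time is continuous and there is no discounting. Until she acts, a player pays $c>0$ per unit of time. A signal revealing the state reaches her at rate $a$ in state $H$ and at rate $b$ in state $L$, where $b>a>0$. Signals are independent across players given the state. Neither signals nor actions are seen by the rival.

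Action $S$ pays $0$. Action $R$ pays $h$ in state $H$ and $-\ell$ in state $L$. This payoff is reduced by $D_\omega$ if the rival took $R$ earlier, and by $d_\omega$ if the rival takes $R$ at the same date.\footnote{In Bai's notation, $h=u_H$, $\ell=-u_L$, $D_\omega=\bar\triangle_\omega$ and $d_\omega=\underline\triangle_\omega$.} Bai's two assumptions are maintained throughout.

\begin{assumption}
$D_\omega>d_\omega>0$ for $\omega\in\{H,L\}$.
\end{assumption}

\begin{assumption}
$\ell>0$ and $h>D_H$.
\end{assumption}

Write $\lambda=p_0/(1-p_0)$ for the prior odds. Without a signal, the odds at date $t$ are $\lambda e^{(b-a)t}$, and the corresponding belief is $p_t$. The odds of a cutoff such as $\hat p$ are written $\hat\lambda$.

\subsection{Strategies and equilibrium}

A player who learns the state acts at once, taking $R$ in state $H$ and $S$ in state $L$. A \emph{plan} $(t,R)$ or $(t,S)$ says when and how she acts if no signal comes. The plan $\infty$ waits for a signal. A \emph{strategy} is a probability distribution over plans. Let $\rho(t)$ and $\sigma(t)$ be the probabilities of the $R$-plans and the $S$-plans with dates in $[0,t]$, and put $x=1-\rho-\sigma$. A rival using $(\rho,\sigma)$ has taken $R$ by date $t$ with probability
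\[
F_H(t)=\int_0^t ae^{-au}x(u)\,du+\int_{[0,t]}e^{-au}\,d\rho(u),
\qquad
F_L(t)=\int_{[0,t]}e^{-bu}\,d\rho(u)
\]
in the two states. Except in Section~\ref{sec:example}, I divide payoffs by $1-p_0$. The plan $(t,S)$ then pays
\[
A(t)=\int_0^t\Big\{\lambda e^{-au}\big[a(h-D_HF_H(u))-c\big]-ce^{-bu}\Big\}du,
\]
and the plan $\infty$ pays $A(\infty)$. If ties counted as losses, $(t,R)$ would pay
\[
B(t)=A(t)+\lambda e^{-at}\big(h-D_HF_H(t)\big)-e^{-bt}\big(\ell+D_LF_L(t)\big).
\]
Note that $B(\infty)=A(\infty)$. Put
\[
M(t)=\lambda D_He^{-2at}+D_Le^{-2bt},\qquad m(t)=\lambda d_He^{-2at}+d_Le^{-2bt}.
\]
Let $\Delta\rho(t)$ be the atom of $\rho$ at $t$, and set $B(0-)=\lambda h-\ell$. The actual payoff of $(t,R)$ is
\begin{equation}\label{eq:tie}
\tilde B(t)=B(t)+\big(M(t)-m(t)\big)\Delta\rho(t)=B(t-)-m(t)\Delta\rho(t).
\end{equation}

\begin{definition}
An equilibrium is a pair of strategies, each of which puts probability one on plans that are optimal against the other. A symmetric equilibrium is identified with the common strategy, and its payoff is denoted by $V$.
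\end{definition}

This is the optimality requirement in Bai's definition of equilibrium.

\section{An illustrative example}\label{sec:example}

Take the numbers of Bai's Figure~1, reading $a$ and $b$ as rates: $h=\ell=1$, $D_\omega=0.7$, $d_\omega=0.5$, $a=0.6$ and $b=0.8$. Let $p_0=0.8$ and $0<c\le0.025$. Whatever the rival does, waiting for a signal pays at least
\[
0.8\,(0.3-c/0.6)-0.2\,c/0.8>0.2 .
\]
So no equilibrium uses the plan $(0,S)$, which pays $0$. Nor is it an equilibrium for both players to choose $(0,R)$, which pays $0.8(0.5)-0.2(1.5)=0.1$. Bai's theorem asserts that it is one for small $c$ whenever $p_0\ge0.75$.

Suppose instead that both players start learning for sure in a symmetric equilibrium, and take $S$ only after bad news. Ties then have probability zero, by Lemma~\ref{lem:basic} below. In state $H$ each player is second half of the time, so she earns at most $0.8(0.65)=0.52$. The deviation $(0,R)$ pays $0.6$.

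Thus none of the five kinds of strategy in Bai's theorem is an equilibrium here, however small $c$ is. The results below show that there is exactly one symmetric equilibrium, and that it mixes $(0,R)$ with learning.

\section{Equilibrium analysis}

\subsection{Single decision maker benchmark}

A player whose rival chooses $(0,S)$ is alone. Her value, before division by $1-p_0$, is nonnegative and convex in the prior. It is zero when $\lambda h\le\min\{\ell,c/b\}$, because
\[
A(t)\le\lambda h(1-e^{-at})-\tfrac cb(1-e^{-bt}),\qquad
B(t)\le\lambda h-\tfrac cb(1-e^{-bt})-\ell e^{-bt}.
\]
It is positive above $p^L:=\ell/(h+\ell)$. Hence there is $\underline p\in(0,p^L]$ such that $(0,S)$ is optimal for her exactly when $p_0\le\underline p$. This is the lower cutoff in Bai's Proposition~1. If she learns and then takes $R$ without a signal, she does so at odds $(b\ell-c)/c$, so her mistakes vanish as $c\to0$.

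\subsection{Properties of equilibrium}

Define
\[
G(\lambda,t,x,F)=b(\ell+D_LF)-c-c\lambda e^{(b-a)t}-a\lambda D_He^{(b-2a)t}x,
\]
and let $g(t)=G(\lambda,t,x(t),F_L(t))$. Differentiating $B$ gives, on $(0,\infty)$,
\begin{equation}\label{eq:dB}
dB=e^{-bt}g\,dt-M\,d\rho .
\end{equation}
For fixed $\lambda>0$, $x\ge0$ and $F$, the function $G$ is strictly concave in $t$, whatever the sign of $b-2a$.

\begin{lemma}\label{lem:basic}
(a) There is a date $\bar T$, which can be chosen locally uniformly in $\lambda$, such that against any strategy every plan with a date in $(\bar T,\infty]$ is strictly worse than some plan with date $\bar T$.

(b) In a symmetric equilibrium, $\rho$ is Lipschitz on $[0,\infty)$ with constant $K=b(\ell+D_L)/m(\bar T)$. The functions $A$ and $B$ are continuous and at most $V$. Moreover, $A=V$ on the support of $d\sigma$, and $B=V$ on the closed support $E$ of the restriction of $d\rho$ to $(0,\infty)$.
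\end{lemma}

\subsection{Equilibrium strategies}

\begin{definition}
A stopping phase from $(z,q)$ is an interval $[\hat T,T]$, with $0\le\hat T<T$, together with a solution of the linear system
\begin{equation}\label{eq:ode}
x'=-r,\qquad F'=e^{-bt}r,\qquad r=e^{-bt}G(\lambda,t,x,F)/M(t)
\end{equation}
such that $r\ge0$ and
\begin{equation}\label{eq:bc}
x(\hat T)=z,\qquad F(\hat T)=q,\qquad x(T)=0,\qquad r(T)=0 .
\end{equation}
A strategy follows the phase if its $R$-plans with positive dates have density $r$ on $[\hat T,T]$ and no mass elsewhere.
\end{definition}

System \eqref{eq:ode} is Bai's indifference equation. The condition $r(T)=0$ does not appear in that paper. If it fails, a player gains by waiting slightly beyond $T$.

\paragraph{The immediate strategies}
\emph{Immediate $S$} and \emph{Immediate $R$} are the plans $(0,S)$ and $(0,R)$. An \emph{Immediate Mix} is a nondegenerate lottery over the two.

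\paragraph{The Random Stopping Strategy}
The player follows a phase from $(1,0)$.

\paragraph{The Mixed Learning and Delayed Exit Strategies}
The player chooses one plan $(s,S)$ with probability $\beta\in(0,1)$, and follows a phase from $(1-\beta,0)$ with $\hat T>s$. This is \emph{Mixed Learning} if $s=0$ and \emph{Delayed Exit} if $s>0$.

\paragraph{The Mixed Preemption Strategy}
The player chooses $(0,R)$ with probability $q\in(0,1)$, and follows a phase from $(1-q,q)$.

\medskip
Apart from Delayed Exit and Mixed Preemption, the names are Bai's.

\subsection{Main results}

\begin{theorem}\label{thm:unique}
Let $b>a>0$, $c>0$ and $p_0\in(0,1)$. A symmetric equilibrium exists. Two symmetric equilibria with the same $\rho(0)$ coincide. If
\begin{equation}\label{eq:half}
p_0(2d_H-D_H)+(1-p_0)(2d_L-D_L)\ge0,
\end{equation}
there is exactly one symmetric equilibrium.
\end{theorem}

Condition \eqref{eq:half} holds, for instance, when ties are broken by a fair coin. In that case the order of moves only decides who pays the penalty. Its total depends on the probabilities with which the players ever take $R$, and in these probabilities the game is one of congestion. This forces two symmetric equilibria to share those probabilities. The proof then recovers the timing by working backwards.

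For the classification, put $p^S=c/\big(a(h-D_H)\big)$. The smallness condition is
\begin{equation}\label{eq:small}
p^S<p^L
\qquad\text{and}\qquad
\frac{ab}{b-a}\,(\ell+D_L)\Big(\frac{h\lambda^S}{\ell}\Big)^{b/(b-a)}\le c .
\end{equation}
It holds for all small $c$, since $\lambda^S=O(c)$ and $b/(b-a)>1$. It holds throughout the example of Section~\ref{sec:example}.

\begin{theorem}\label{thm:list}
Let $b>a>0$ and let $c$ satisfy \eqref{eq:small}. There are a cutoff $p^*\in(\underline p,p^S]$ and a continuous function $P:[0,1]\to(p^L,1)$ such that, with $\hat p=P(0)$ and $p^R=P(1)$, the symmetric equilibria are exactly the following.
\begin{enumerate}
\item If $p_0\le\underline p$: Immediate $S$.
\item If $\underline p<p_0<p^*$: one equilibrium, which is Mixed Learning if $p_0\le c/(ah)$ and Delayed Exit otherwise. The latter case requires $b<2a$, and its exit date is the first solution $s$ of $a\,p_s\,[h-D_H(1-e^{-as})]=c$.
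\item If $p^*\le p_0\le\hat p$: one Random Stopping equilibrium.
\item For each $q\in(0,1)$ with $P(q)=p_0$: one Mixed Preemption equilibrium with $\rho(0)=q$.
\item If $p_0\ge p^R$: Immediate $R$.
\end{enumerate}
If $2d_\omega\ge D_\omega$ in both states, $P$ is strictly increasing, so the five cases partition the priors.
\end{theorem}

In particular, under \eqref{eq:small} an Immediate Mix is never an equilibrium.

Delayed Exit arises because a breakthrough is worth most early on, when the rival is unlikely to have had one. Everyone therefore starts learning. The value of a breakthrough can then fall faster than the belief rises. At date $s$, enough probability goes to exit to make staying just worthwhile. Mixed Preemption arises, for example, when $(0,R)$ beats learning against a rival who learns but loses to learning against a rival who chooses $(0,R)$.

\section{Information cost and the competition}

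\subsection{Vanishing information cost $c$}

All parameters other than $c$ and $p_0$ are now fixed. Put $\nu=a/(b-a)$, and define $\phi_t>0$ by
\[
\sinh\phi_t=\sqrt{D_L/(\lambda D_H)}\;e^{-(b-a)t}.
\]
Consider the equation
\begin{equation}\label{eq:start}
\lambda D_He^{(b-2a)\tau}=\ell\Big(1+\frac{\tanh(\nu\phi_\tau)}{\tanh\phi_\tau}\Big).
\end{equation}
If $b\le2a$, let $\hat\lambda_0=2\ell/D_H$. If $b>2a$, let $\hat\lambda_0$ be the unique $\lambda$ that solves \eqref{eq:start} with $\tau=0$.

\begin{proposition}\label{prop:cutoffs}
As $c\to0$,
\[
\hat\lambda\to\hat\lambda_0,\qquad
\lambda^R\to\frac{\ell+d_L}{D_H-d_H},\qquad
\frac{p^*}{c}\to\frac1{b\mu},
\]
where $\mu=\min_{s\ge0}\big\{(h-D_H)e^{(b-a)s}+\frac12D_He^{(b-2a)s}\big\}$. For all small $c$, Delayed Exit occurs on a nonempty interval of priors if $b(h-D_H/2)<ah$, and at no prior if $b(h-D_H/2)>ah$.
\end{proposition}

For $b<2a$, Bai's upper cutoff for Random Stopping has limiting odds $b\ell/(aD_H)<\hat\lambda_0$, so the true range extends further. Bai's cutoff for Immediate $R$ has odds $(\ell+d_L)/(h-d_H)$, which is strictly below the limit of $\lambda^R$.

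\begin{proposition}\label{prop:mistakes}
Fix $\lambda<\hat\lambda_0$. For small $c$, let $\varepsilon(c)$ be the probability that a player takes $R$ in state $L$ in the Random Stopping equilibrium. If $b\le2a$, then $\hat T\to\infty$ and $\varepsilon(c)\to0$ as $c\to0$. If $b>2a$, then $\hat T$ tends to the unique solution $\tau$ of \eqref{eq:start}, and
\[
\varepsilon(c)\to\frac{\ell}{D_L}\Big(\frac{\cosh\phi_\tau}{\cosh(\nu\phi_\tau)}-1\Big)>0 .
\]
\end{proposition}

Waiting at date $t$ prevents a mistake only if the player has had no signal in state $L$, which has probability $e^{-bt}$. It loses the race to a breakthrough only if neither player has had a signal in state $H$, which has probability $e^{-2at}$. When $b>2a$ the second effect eventually dominates, however cheap information is.

\subsection{Competition}

When ties are cheap, joining a rival who acts at once is much better than following her. This can create multiplicity, and it shows that the factor one half in Theorem~\ref{thm:unique} cannot be lowered.

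\begin{corollary}
Let $d_\omega=\kappa D_\omega$ with $0<\kappa<1/2$. Suppose that $b\le2a$ and $\kappa D_L<(1-2\kappa)\ell$. For all small $c$, there is an open interval of priors with at least three symmetric equilibria.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:cutoffs} gives $p^R<\hat p$ for small $c$. Between these cutoffs, cases 3 and 5 of Theorem~\ref{thm:list} apply. So does case 4, because $P$ is continuous.
\end{proof}

\section{Extensions}

\subsection{Asymmetric equilibria}

\begin{proposition}\label{prop:asym}
Assume \eqref{eq:small}. If $p^S<p_0<\min_qP(q)$, the Random Stopping equilibrium is the only equilibrium, symmetric or not.
\end{proposition}

If $2d_\omega\ge D_\omega$ in both states, the interval is $(p^S,\hat p)$. This is the whole Random Stopping range except for its upper endpoint and an interval of length $O(c)$.

\subsection{More players and bad-news drift}

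Suppose there are $N\ge2$ players, and each rival who takes $R$ earlier, or simultaneously, lowers the payoff of $R$ by $D_\omega/(N-1)$, or $d_\omega/(N-1)$. Against rivals who use a common strategy, payoffs are again $A$ and $\tilde B$. All the results on symmetric equilibria therefore hold unchanged. This differs from Bai's extension with a single first prize, which I do not treat.

Theorem~\ref{thm:unique} also holds for $0<b<a$. Its proof uses $b>a$ only in Lemma~\ref{lem:basic}(a). For $b<a$, choose $\bar T>0$ with $\lambda e^{(b-a)\bar T}h<\min\{\ell,c/a\}$. Beyond $\bar T$ we have $A'<0$ and $\tilde B<A$, so later plans are worse than $(\bar T,S)$.

\section{Conclusion}

Although the players observe nothing about each other, the game has a single symmetric equilibrium whenever a tie costs at least half as much as coming second. For small costs the symmetric equilibria can be listed, and the ratio $b/a$ decides whether cheap information removes the mistakes made under random stopping. Two questions are left open. When \eqref{eq:small} fails, Theorem~\ref{thm:unique} still applies, but I have not described the shape of the equilibria. I have also not classified asymmetric equilibria outside the range of Proposition~\ref{prop:asym}.

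\appendix

\section{Conventions and proof of Lemma~\ref{lem:basic}}

In the appendices, time is measured so that $a=1$. This replaces $b$ by $b/a$ and $c$ by $c/a$.

I use the following standard \emph{positivity principle}. Let $y_1,y_2$ be absolutely continuous with $y_i'\ge k_{i1}y_1+k_{i2}y_2$ a.e., where the coefficients are bounded and $k_{12},k_{21}\ge0$. If both functions are initially nonnegative, they remain so, and one that is initially positive remains positive.

\paragraph{Part (a)}
Choose $\bar T>0$ so that $\lambda e^{(b-1)\bar T}$ exceeds both $b(\ell+D_L)/c$ and $(\ell+D_L)/(h-D_H)$. On $[\bar T,\infty)$ we then have $g<0$ and $A<B$. By \eqref{eq:dB}, $B$ decreases strictly there, with limit $A(\infty)$. For $t>\bar T$, \eqref{eq:tie} gives $A(t)<\tilde B(t)\le B(t-)<B(\bar T)\le\tilde B(\bar T)$.

\paragraph{Part (b)}
We have $A\le V$ and $B\le\tilde B\le V$. An atom of $\rho$ at $t>0$ would give $V=\tilde B(t)<B(t-)\le V$. So $B$ is continuous on $[0,\infty)$ and equals $\tilde B$ on $(0,\infty)$. The statements about supports follow by continuity. If $0\le s<t$ and $t\in E$, then
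\[
0\le B(t)-B(s)\le b(\ell+D_L)(t-s)-m(\bar T)\big(\rho(t)-\rho(s)\big).
\]
For other $t$, replace $t$ by the last point of $E$ in $[s,t]$. If there is none, $\rho(t)=\rho(s)$. \qed

\section{Proof of Theorem~\ref{thm:unique}}

\paragraph{Step 1: existence}
Restrict the dates to the multiples of $\epsilon_n=\bar T/n$ in $[0,\bar T]$. Every finite symmetric game has a symmetric equilibrium \citep{Nash}. Let $(\rho_n,\sigma_n)$ be one, with payoff $V_n$. If $t>0$ and $\Delta\rho_n(t)>0$, then \eqref{eq:tie} and \eqref{eq:dB} give
\[
0\le\tilde B_n(t)-\tilde B_n(t-\epsilon_n)\le b(\ell+D_L)\epsilon_n-m(\bar T)\Delta\rho_n(t).
\]
Hence $\rho_n(t)-\rho_n(s)\le K(t-s+\epsilon_n)$ for $0\le s<t$. Along a subsequence, $\rho_n$ converges uniformly to a function $\rho$ that is Lipschitz on $[0,\infty)$, and $d\sigma_n$ converges weakly on $[0,\bar T]$ to some $d\sigma$. In particular $\rho_n(0)\to\rho(0)$ and $x_n\to x$ a.e.

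Integration by parts shows that $F_{H,n}$ and $F_{L,n}$ converge uniformly. So do $A_n$, $B_n$ and $\tilde B_n$. The limit $A$ is continuous, the limit $\tilde B$ is continuous off $0$, and $0$ belongs to every grid. Therefore $V_n$ tends to the supremum $V$ of $A$ and $\tilde B$ on $[0,\bar T]$. By Lemma~\ref{lem:basic}(a), no plan pays more than $V$ against $(\rho,\sigma)$. Since $\tilde B$ agrees off $0$ with the continuous function $B$, we may pass to the limit in
\[
V_n=\int A_n\,d\sigma_n+\rho_n(0)\tilde B_n(0)+\int_{(0,\bar T]}\tilde B_n\,d\rho_n .
\]
Thus $(\rho,\sigma)$ earns $V$ against itself and is an equilibrium.

The same argument, with the bound of Lemma~\ref{lem:basic}(b), proves a fact needed later.

\begin{lemma}\label{lem:closed}
Any sequence of symmetric equilibria at odds $\lambda_n\to\lambda\in(0,\infty)$ has a subsequence that converges, in the sense above, to a symmetric equilibrium at $\lambda$. Along it $V_n\to V$, and $A_n,B_n,\tilde B_n$ converge uniformly on $[0,\bar T]$.
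\end{lemma}

\paragraph{Step 2: an identity}
Take two symmetric equilibria at the same prior, indexed by $1$ and $2$. Let $\delta$ denote the first minus the second, and put $q_i=\rho_i(0)$. Assume that $q_1=q_2$ or that \eqref{eq:half} holds. In either case
\[
\chi:=\big(m(0)-\tfrac12M(0)\big)(\delta q)^2\ge0 .
\]
Define a nonnegative measure on $[0,\bar T]$ by
\[
d\Gamma=(V_1-A_1)\,d\sigma_2+(V_2-A_2)\,d\sigma_1+(V_1-\tilde B_1)\,d\rho_2+(V_2-\tilde B_2)\,d\rho_1 .
\]
Each equilibrium uses only its own optimal plans, so
\[
d\Gamma=(\delta A-\delta V)\,d(\delta\sigma)+(\delta\tilde B-\delta V)\,d(\delta\rho).
\]
Let
\[
\mathcal E=(\delta A-\delta V)\,\delta x+\tfrac12\lambda D_H(\delta F_H)^2+\tfrac12D_L(\delta F_L)^2 .
\]
On $(0,\bar T]$ we have
\begin{align*}
(\delta A)'&=-\lambda D_He^{-t}\delta F_H, &
\delta\tilde B&=\delta A-\lambda D_He^{-t}\delta F_H-D_Le^{-bt}\delta F_L,\\
d(\delta F_H)&=e^{-t}\big(\delta x\,dt+d(\delta\rho)\big), &
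d(\delta F_L)&=e^{-bt}\,d(\delta\rho).
\end{align*}
In $d\mathcal E$ the two terms in $\delta x\,\delta F_H\,dt$ cancel, and what remains is $d\mathcal E=-d\Gamma$.

At date $0$ we have $\delta A=0$, $\delta F_H=\delta F_L=\delta q$ and $\delta\tilde B=-m(0)\delta q$. So
\[
\Gamma(\{0\})=\delta V\,\delta x(0)-m(0)(\delta q)^2,\qquad
\mathcal E(0)=-\delta V\,\delta x(0)+\tfrac12M(0)(\delta q)^2 .
\]
It follows that
\[
\mathcal E(t)=-\chi-\Gamma([0,t])\qquad\text{for }0\le t\le\bar T .
\]
But $\delta x(\bar T)=0$, so $\mathcal E(\bar T)\ge0$. Hence $\chi=0$, $\Gamma=0$ and $\mathcal E\equiv0$.

\paragraph{Step 3: uniqueness}
Let $Z$ consist of $\bar T$ and the supports of $d\sigma_1$ and $d\sigma_2$. Since $\Gamma=0$, we have $\delta A=\delta V$ on both supports. Then $\mathcal E\equiv0$ gives
\[
\delta F_H=\delta F_L=0\quad\text{on }Z .
\]
Also because $\Gamma=0$, both Lipschitz functions $B_i$ are maximal at every point of $E_1\cup E_2$. Their derivatives vanish a.e.\ on this set, and both $\rho_i'$ vanish off it. By \eqref{eq:dB}, a.e.,
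\[
(\delta\rho)'=k_1\,\delta F_L-k_2\,\delta x,\qquad
k_1=\mathbf 1_{E_1\cup E_2}\frac{bD_Le^{-bt}}{M}\ge0,\qquad
k_2=\mathbf 1_{E_1\cup E_2}\frac{\lambda D_He^{-2t}}{M}\in[0,1).
\]

Let $(u,v)$ be a component of $(0,\bar T)\setminus Z$. Then $v\in Z$. Also $\delta F_H(u)=\delta F_L(u)$, because either $u\in Z$ or $u=0$. On $(u,v)$,
\[
-(\delta x)'=k_1\delta F_L-k_2\delta x,\qquad
-(\delta F_L)'=e^{-bt}(k_2\delta x-k_1\delta F_L).
\]
Suppose $\delta x(v-)>0$. The positivity principle in reversed time gives $\delta x>0$ and $\delta F_L\ge0$ on $(u,v)$. Then
\[
(\delta F_H)'=e^{-t}\big[(1-k_2)\delta x+k_1\delta F_L\big]>0\quad\text{a.e.}
\]
So $\delta F_H(u)<0\le\delta F_L(u)$, a contradiction. Exchanging the indices excludes $\delta x(v-)<0$. Thus $\delta x(v-)=0$, and the linear system forces $\delta x=\delta F_L=0$ on $(u,v)$. Hence $\delta F_H=0$ there too.

So $\delta F_H=\delta F_L=0$ on $[0,\bar T]$. The function $F_L$ determines $\rho$, and $F_H$ then determines the right-continuous function $x$. The two equilibria coincide. \qed

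\section{Proof of Theorem~\ref{thm:list}}

Step 1 finds the possible shapes of an equilibrium. Step 2 gives conditions under which a candidate is an equilibrium. Steps 3 and 4 compare and construct stopping phases. Steps 5 and 6 treat the low and the high priors.

\paragraph{Step 1: shapes}
Two facts hold against every strategy:
\begin{align}
&\text{if }\lambda e^{(b-1)t}>\lambda^S,\text{ then }A'(t)>0;\label{eq:noS}\\
&\text{if }\lambda e^{(b-1)t}\le\ell/h,\text{ then }\tilde B(t)<A(\infty).\label{eq:noR}
\end{align}
Here $A'$ denotes the integrand in the definition of $A$. The first fact follows from $A'(t)\ge\lambda e^{-t}(h-D_H-c)-ce^{-bt}$. Integrating this bound, and using $\tilde B(t)-A(t)\le\lambda he^{-t}-\ell e^{-bt}$, gives
\[
e^{bt}\big(A(\infty)-\tilde B(t)\big)\ge\ell-c/b-\lambda e^{(b-1)t}(D_H+c).
\]
The inequality $p^S<p^L$ is equivalent to $(\ell/h)(D_H+c)<\ell-c$. This proves \eqref{eq:noR}, and it also shows that $c<\ell$.

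\begin{lemma}\label{lem:shape}
Every symmetric equilibrium is Immediate $S$, Immediate $R$, Random Stopping, Mixed Learning, Delayed Exit or Mixed Preemption. If $\sigma\not\equiv0$, the exit date $s$ is positive exactly when $p_0>c/h$. In that case $b<2$, and $s$ is as stated in Theorem~\ref{thm:list}.
\end{lemma}

\begin{proof}
Suppose $\sigma\not\equiv0$, and let $s$ be the last point of the support of $d\sigma$. Define $t_0$ by $\lambda e^{(b-1)t_0}=\ell/h$. By \eqref{eq:noS}, $s<t_0$. By \eqref{eq:noR}, $\rho(t_0)=0$. Put $\alpha(t)=e^tA'(t)$. Then $\alpha(t_0)>0$, and on $[0,t_0)$ the right derivative of the Lipschitz function $\alpha$ satisfies
\begin{equation}\label{eq:alpha}
e^t\alpha'(t)=c(b-1)e^{(2-b)t}-\lambda D_Hx(t).
\end{equation}
The function $A$ is maximal at $s$. If $s=0$, this gives $\alpha(0)\le0$, that is, $p_0\le c/h$.

If $s>0$, it gives $\alpha(s)=0$ and $\alpha'(s)\le0$, and hence $x(s)>0$. If $b\ge2$, the right side of \eqref{eq:alpha} is nonincreasing on $[s,t_0)$, so $\alpha(t_0)\le0$, which is false. Thus $b<2$, and the right side of \eqref{eq:alpha} is strictly increasing. It is therefore negative before $s$, so $\alpha>0$ on $[0,s)$. It follows that $p_0>c/h$, that $s$ is the only point of the support, and that $s$ is the first zero of $\alpha$. Since $F_H(t)=1-e^{-t}$ on $[0,s]$, the last property is the stated equation for $s$.

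It remains to describe $\rho$ when $E\ne\emptyset$. Let $\hat T=\min E$ and $T=\max E$. In all cases $\sigma$ is constant on $[\hat T,\infty)$, so $g$ is continuous there. Since $B$ is maximal on $E$, we have $e^{-bt}g=M\rho'\ge0$ a.e.\ on $E$. Every neighbourhood of a point of $E$ meets $E$ in a set of positive measure, so $g\ge0$ on all of $E$. On a gap of $E$, the function $g$ would be strictly concave and nonnegative at both ends. Then $B$ would increase strictly across the gap, which is impossible. So $E=[\hat T,T]$, and $(x,F_L)$ solves \eqref{eq:ode} on it. Finally $x(T)=0$, and $g(T)=0$ because $B$ cannot increase after $T$.
\end{proof}

\paragraph{Step 2: verification}
From now on I write $F$ for $F_L$. For $q\in[0,1)$, a \emph{$q$-phase} is a phase from $(1-q,q)$, extended by constants outside $[\hat T,T]$. It defines a strategy with $\rho(0)=q$ and $\sigma\equiv0$, for which $F_H=1-e^{-t}x$. On $[\hat T,T]$ the function $x$ decreases strictly, because otherwise $g$ would be both zero and strictly concave on an interval.

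For $q\in[0,1]$ put
\[
G_q(\lambda,t)=G(\lambda,t,1-q,q),\qquad
J_q(\lambda,t)=\int_0^te^{-bu}G_q(\lambda,u)\,du-q\big(M(0)-m(0)\big).
\]
If the rival has $\rho=q$ and $\sigma=0$ on $[0,t]$, then $J_q(\lambda,t)=B(t)-\tilde B(0)$. The function $G_q$ is strictly decreasing in $\lambda$, and $J_q$ is nonincreasing in $\lambda$.

Consider the payoffs against a $q$-phase. On $[0,\hat T]$, $g$ is concave with $g(\hat T)\ge0$, so $B\le\max\{B(0),B(\hat T)\}$ there. The function $B$ is constant on $[\hat T,T]$, and decreases to $A(\infty)$ afterwards. In particular $A(\infty)\le B(\hat T)$, so \eqref{eq:noR} gives
\begin{equation}\label{eq:late}
\lambda e^{(b-1)\hat T}>\ell/h .
\end{equation}
In view of \eqref{eq:noS} and $B(0)\le\tilde B(0)$, a $q$-phase is a symmetric equilibrium if and only if
\begin{align}
&J_q(\lambda,\hat T)\ge0,\text{ with equality if }q>0;\label{eq:V1}\\
&A(s)\le B(\hat T)\text{ for all }s\ge0\text{ with }\lambda e^{(b-1)s}\le\lambda^S.\label{eq:V2}
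\end{align}
Condition \eqref{eq:V2} is vacuous if $\lambda>\lambda^S$. By \eqref{eq:noR} at date $0$,
\begin{equation}\label{eq:Jpos}
J_q(\lambda,\hat T)>0\quad\text{if }\lambda\le\ell/h .
\end{equation}

\paragraph{Step 3: comparing phases}

\begin{lemma}\label{lem:compare}
Let $0<\lambda_2<\lambda_1$, and let $(x_1,F_1)$ be a $q$-phase at $\lambda_1$.

(a) Let $(x_2,F_2)$ solve \eqref{eq:ode} at $\lambda_2$ from a date $t\in[\hat T_1,T_1]$ at which $0\le x_2\le x_1$ and $F_2\ge F_1$. Then $r_2>0$ from $t$ up to and including the first zero of $x_2$.

(b) If $(x_2,F_2)$ is a $q$-phase at $\lambda_2$, then $\hat T_2>\hat T_1$, $T_2>T_1$, $F_2\le F_1$ everywhere, and $J_q(\lambda_2,\hat T_2)>J_q(\lambda_1,\hat T_1)$.
\end{lemma}

\begin{proof}
(a) The rate $r$ in \eqref{eq:ode} decreases in $x$ and increases in $F$. For $x,F\ge0$ it has the form $(c_1-\lambda c_2)/(c_3+\lambda c_4)$ with all $c_j>0$, so it decreases strictly in $\lambda$. Thus the inequalities $x_2\le x_1$ and $F_2\ge F_1$ imply $r_2>r_1\ge0$, which in turn preserves them. This continues up to $T_1$, by which date $x_2$ has reached zero.

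(b) \emph{Starting dates.} Suppose $\hat T_2\le\hat T_1$. If $T_2\ge\hat T_1$, part (a) at $\hat T_1$ contradicts $r_2(T_2)=0$. If $T_2<\hat T_1$, then $0>g_2(\hat T_1)>g_1(\hat T_1)\ge0$, which is absurd. So $\hat T_2>\hat T_1$.

\emph{The function $J_q$.} The concave function $G_q(\lambda_2,\cdot)$ is positive at $\hat T_1$ and nonnegative at $\hat T_2$. Hence $J_q(\lambda_2,\hat T_2)>J_q(\lambda_2,\hat T_1)\ge J_q(\lambda_1,\hat T_1)$.

\emph{The functions $F_i$.} We have $F_2<F_1$ on $(\hat T_1,\hat T_2]$. Suppose that $t$ is the first later date at which they are equal. Then $t\le T_2$, and integration by parts gives
\[
x_1(t)-x_2(t)=\int_{\hat T_1}^te^{bu}\,d(F_2-F_1)=b\int_{\hat T_1}^te^{bu}(F_1-F_2)\,du>0 .
\]
So $t<T_1$, and part (a) at $t$ contradicts $r_2(T_2)=0$.

\emph{Final dates.} Put
\[
Y_i=\frac{\ell-c/b+D_LF_i}{\lambda_i},\qquad
n_i=\frac{e^{-bt}g_i}{\lambda_i}=be^{-bt}Y_i-ce^{-t}-D_He^{-2t}x_i .
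\]
Suppose $T_2\le T_1$. On $[\hat T_2,T_2]$ both phases are running, so $n_i\ge0$, $x_i'=-\lambda_in_i/M_i$ and $Y_i'=D_Le^{-bt}n_i/M_i$. Let $\xi=x_1-x_2$ and $\zeta=Y_1-Y_2$. Then $n_1-n_2=be^{-bt}\zeta-D_He^{-2t}\xi$. Since $\lambda_1/M_1>\lambda_2/M_2$ and $M_1>M_2$,
\[
-\xi'\ge\frac{\lambda_1}{M_1}(n_1-n_2),\qquad
-\zeta'\ge-\frac{D_Le^{-bt}}{M_1}(n_1-n_2).
\]
At $T_2$ we have $\xi\ge0$ and $n_1-n_2\ge0$, hence $\zeta\ge0$. The positivity principle in reversed time gives $\xi(\hat T_2)\ge0$. But $x_1(\hat T_2)<1-q=x_2(\hat T_2)$, a contradiction.
\end{proof}

\paragraph{Step 4: constructing phases}
For $q\in(0,1]$, the function $\lambda\mapsto\sup_tJ_q(\lambda,t)$ is continuous and strictly decreasing on $[0,\infty)$. Indeed, $J_q$ is affine in $\lambda$, with a slope that is bounded in $t$ and at most $-q(D_H-d_H)$. The supremum equals $\ell-c/b+qd_L>0$ at $\lambda=0$, and tends to $-\infty$. Let $\lambda_q^\#$ be its zero.

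\begin{lemma}\label{lem:shoot}
(a) If a $q$-phase exists at $\lambda_1$, one exists at every $\lambda_2\in(0,\lambda_1)$.

(b) For each $q\in(0,1)$ there are $\lambda>0$ and a $q$-phase at $\lambda$ with $J_q(\lambda,\hat T)=0$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of $(\lambda,\tau)\in[0,\infty)^2$ at which either $G_q>0$, or $G_q=0$ and $\partial_tG_q<0$. For such a point, solve \eqref{eq:ode} from $(1-q,q)$ at date $\tau$. The solution is global and depends continuously on $(\lambda,\tau)$. Let $\theta\ge\tau$ be the first zero of $x$ or $g$. It is finite: before $\theta$ we have $F\le1$, which forces $g$ to become negative if $\lambda>0$, while $r\ge(b\ell-c)/D_L$ if $\lambda=0$.

Call the point \emph{fast} if $x(\theta)=0<g(\theta)$, and \emph{slow} if $g(\theta)=0<x(\theta)$. Points with $\lambda=0$ are fast, and points with $G_q=0$ are slow. A point that is neither fast nor slow gives a $q$-phase on $[\tau,\theta]$.

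At a fast point $x'(\theta)<0$, so the fast points are open in $\Omega$. At a slow point $g'(\theta)<0$. If $\theta=\tau$, this holds by the definition of $\Omega$. If $\theta>\tau$, then $g'(\theta)\le0$. Equality would give $r(\theta)=r'(\theta)=0$, hence $g''(\theta)=\partial_t^2G<0$, and $g$ would be negative just before $\theta$. So the slow points are open too. Therefore every path in $\Omega$ from a fast point to a slow point passes through a point that gives a $q$-phase.

(a) By Lemma~\ref{lem:compare}(a), $(\lambda_2,\hat T_1)$ is fast. Increase $\tau$ up to the next zero of $G_q(\lambda_2,\cdot)$. By concavity $\partial_tG_q<0$ there, so the path stays in $\Omega$ and ends at a slow point.

(b) For $\lambda\in[0,\lambda_q^\#]$, let $\tau(\lambda)$ be the first zero of $J_q(\lambda,\cdot)$. We have $J_q(\lambda,0)<0$, and $J_q(\lambda,\cdot)$ increases only on the interval where the concave function $G_q(\lambda,\cdot)$ is positive. For $\lambda<\lambda_q^\#$, the date $\tau(\lambda)$ is interior to this interval, so $\tau$ is continuous there by the implicit function theorem. For $\lambda=\lambda_q^\#$, it is the right end of the interval and the only zero of $J_q(\lambda,\cdot)$. As $\tau$ is nondecreasing, its left limit at $\lambda_q^\#$ exists and is such a zero, so $\tau$ is continuous there too. The path $(\lambda,\tau(\lambda))$ lies in $\Omega$, starts at a fast point and ends at a slow one.
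\end{proof}

\paragraph{Step 5: priors $p_0\le p^L$}
By \eqref{eq:noR}, every symmetric equilibrium has $\rho(0)=0$. By Theorem~\ref{thm:unique} there is exactly one. It is Immediate $S$ if and only if $p_0\le\underline p$.

Let $\Lambda\subset(0,\infty)$ be the set of odds at which a Random Stopping equilibrium exists. It is relatively closed, by Lemmas~\ref{lem:closed} and~\ref{lem:shape}. It contains $(\lambda^S,\ell/h]$, by \eqref{eq:noS}. It does not meet $(0,\underline\lambda]$.

\begin{lemma}\label{lem:lower}
If $\lambda_2\in\Lambda$ and $\lambda_2<\lambda_1\le\ell/h$, then $\lambda_1\in\Lambda$.
\end{lemma}

\begin{proof}
Since $\ell/h\in\Lambda$, Lemma~\ref{lem:shoot}(a) provides a $0$-phase at $\lambda_1$. By \eqref{eq:Jpos}, only \eqref{eq:V2} has to be checked. Index this phase by $1$ and the equilibrium at $\lambda_2$ by $2$. Put $V_i=B_i(\hat T_i)$, $\eta=1/\lambda_2-1/\lambda_1$, and
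\[
w_i=\frac{V_i-A_i+ce^{-bt}/b}{\lambda_i},\qquad Z_i=\frac{V_i-B_i}{\lambda_i}.
\]
With $Y_i$ as in Step 3, the definitions of $A$ and $B$ give
\[
w_i'=-e^{-t}(h-D_HF_{H,i}-c),\qquad Z_i=w_i+w_i'-ce^{-t}+e^{-bt}Y_i .
\]
So $w=w_2-w_1$ satisfies $w'=D_He^{-2t}(x_1-x_2)$ and
\begin{equation}\label{eq:w}
w+w'=Z_2-Z_1-e^{-bt}(Y_2-Y_1).
\end{equation}
By Lemma~\ref{lem:compare}(b), $F_2\le F_1$, so $Y_2-Y_1\le\eta(\ell+D_L)$. Also $T_2>T_1$ and $bY_i(T_i)=ce^{(b-1)T_i}$, so $Y_2(T_2)>Y_1(T_2)$. Since $w'(T_2)=Z_2(T_2)=0$, equation \eqref{eq:w} gives $w(T_2)\le-Z_1(T_2)$.

On $[\hat T_1,T_2]$ we have $Z_2\ge0$ and $0\le Z_1\le Z_1(T_2)$. Multiply \eqref{eq:w} by $e^t$ and integrate over this interval:
\[
e^{\hat T_1}w(\hat T_1)\le-e^{T_2}Z_1(T_2)+\int_{\hat T_1}^{T_2}e^tZ_1\,dt+\eta(\ell+D_L)\frac{e^{(1-b)\hat T_1}}{b-1}.
\]
The first two terms on the right have a nonpositive sum.

Now let $s\ge0$ satisfy $\lambda_1e^{(b-1)s}\le\lambda^S$. By \eqref{eq:late}, $s<\hat T_1$ and $e^{-b(\hat T_1-s)}\le(h\lambda^S/\ell)^{b/(b-1)}$. Moreover $w(s)=w(\hat T_1)$ and $V_2\ge A_2(s)$. Hence
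\[
\frac{V_1-A_1(s)}{\lambda_1}\ge\frac{\eta ce^{-bs}}b-w(s)
\ge\eta e^{-bs}\Big[\frac cb-\frac{\ell+D_L}{b-1}\Big(\frac{h\lambda^S}\ell\Big)^{b/(b-1)}\Big].
\]
The bracket is nonnegative by \eqref{eq:small}.
\end{proof}

Thus $\Lambda\cap(0,\ell/h]=[\lambda^*,\ell/h]$ for some $\lambda^*\in(\underline\lambda,\lambda^S]$. For $\underline p<p_0<p^*$, the equilibrium is neither Immediate $S$ nor Random Stopping. Lemma~\ref{lem:shape} then gives case 2.

\paragraph{Step 6: priors $p_0>p^L$}
By \eqref{eq:noS}, $\sigma\equiv0$. So a symmetric equilibrium is Immediate $R$ or a $q$-phase.

\emph{Random Stopping.} Any phase has $g(\hat T)\ge0$, and so $\lambda\le b(\ell+D_L)/c$. Hence $\hat\lambda:=\max\Lambda$ exists. For $\ell/h\le\lambda<\hat\lambda$, Lemma~\ref{lem:shoot}(a) gives a $0$-phase. By Lemma~\ref{lem:compare}(b), every such phase has $J_0(\lambda,\hat T)>0$, so it is an equilibrium. Thus $\Lambda=[\lambda^*,\hat\lambda]$.

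\emph{Immediate $R$.} Put $\lambda^R=\lambda_1^\#$. Against $(0,R)$, we have $J_1(\lambda,\infty)=A(\infty)-\tilde B(0)$, so \eqref{eq:noR} gives $\lambda^R>\ell/h$. No later $R$-plan is profitable if and only if $\lambda\ge\lambda^R$. In that case $A\le A(\infty)=B(\infty)$ by \eqref{eq:noS}, so no other plan is profitable either.

\emph{Mixed Preemption.} Let $q\in(0,1)$. Lemma~\ref{lem:shoot}(b) gives odds $\lambda$ and a $q$-phase that satisfies \eqref{eq:V1}. By \eqref{eq:Jpos}, $\lambda>\ell/h$, so the phase is an equilibrium. By Lemma~\ref{lem:compare}(b), no other odds admit one with this $q$. Let $P(q)$ be the corresponding prior.

Set $P(0)=\hat p$ and $P(1)=p^R$. By Theorem~\ref{thm:unique}, each prior has at most one symmetric equilibrium for each $q$. So the list is complete, and it remains to establish the properties of $P$.

Let $q_n\in(0,1)$ tend to $q\in[0,1]$. The odds of $P(q_n)$ lie in $[\ell/h,\,b(\ell+D_L)/c]$. Let $\lambda$ be a limit point. Lemma~\ref{lem:closed} gives an equilibrium at $\lambda$ with $\rho(0)=q$, $\sigma\equiv0$ and $\max B=\tilde B(0)$.
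\begin{itemize}
\item If $0<q<1$, its prior is $P(q)$.
\item If $q=1$, then $\sup_tJ_1(\lambda,t)=0$, so $\lambda=\lambda^R$.
\item If $q=0$, then $J_0(\lambda,\hat T)=0$, so $\lambda=\hat\lambda$.
\end{itemize}
Hence $P$ is continuous. The last case also shows that
\begin{equation}\label{eq:top}
J_0(\hat\lambda,\hat T)=0\quad\text{in the Random Stopping equilibrium at }\hat\lambda,
\end{equation}
and so $\hat p>p^L$ by \eqref{eq:Jpos}.

Finally, let $2d_\omega\ge D_\omega$ in both states. Each prior then has one symmetric equilibrium, so $P$ is injective and hence strictly monotone. If it were decreasing, cases 3 and 5 would both apply at $\hat p$. \qed

\section{Proof of Propositions~\ref{prop:cutoffs} and~\ref{prop:mistakes}}

\paragraph{The cutoff $p^R$}
For fixed $\lambda$, $\sup_tJ_1(\lambda,t)\to\ell+d_L-\lambda(D_H-d_H)$ as $c\to0$. The supremum is decreasing in $\lambda$, so its zero converges to the zero of the limit.

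\paragraph{The cutoff $p^*$}
Fix $y>0$ and let $\lambda=yc$. For small $c$ a $0$-phase exists, by Lemma~\ref{lem:shoot}(a). For any choice of such phases, $\hat T\to\infty$ by \eqref{eq:late}. Also
\[
0\le B(\hat T)-A(\infty)=-\int_T^\infty e^{-bt}g\,dt\le c\lambda,
\]
and
\[
A(\infty)-A(s)=\lambda\Big[(h-D_H-c)e^{-s}+D_H\int_s^\infty e^{-2t}x\,dt\Big]-\frac cbe^{-bs}.
\]
Hence, uniformly on bounded sets of $s$,
\[
\frac{e^{bs}}c\big(B(\hat T)-A(s)\big)\to y\Big[(h-D_H)e^{(b-1)s}+\tfrac12D_He^{(b-2)s}\Big]-\frac1b .
\]
The dates in \eqref{eq:V2} stay bounded, because $\lambda^S=O(c)$. So for small $c$ the phase is an equilibrium if $y>1/(b\mu)$, and is not one if $y<1/(b\mu)$. This gives the limit of $p^*/c$.

If $b(h-D_H/2)<h$, taking $s=0$ shows that $b\mu<h$. So $p^*>c/h$ for small $c$. If $b(h-D_H/2)>h$, the convex function that defines $\mu$ is increasing at $s=0$. So $b\mu=b(h-D_H/2)>h$, and $p^*<c/h$ for small $c$. Case 2 of Theorem~\ref{thm:list} gives the claim about Delayed Exit.

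\paragraph{Limits of Random Stopping equilibria}
Take $c_n\to0$ and Random Stopping equilibria at $\lambda_n\to\lambda\in(0,\infty)$, with $\hat T_n\to\tau\in[0,\infty]$. The condition $g_n(T_n)=0$ gives $T_n\to\infty$. We always have $F_n(\infty)-F_n(t)\le e^{-bt}$.

If $\tau=\infty$, then
\begin{equation}\label{eq:inf}
F_n(\infty)\to0\qquad\text{and}\qquad J_0(\lambda_n,\hat T_n)\to\ell-\lambda D_H/2 .
\end{equation}

If $\tau<\infty$, the phases converge locally uniformly to the solution of \eqref{eq:ode} with $c=0$ that starts from $(1,0)$ at $\tau$. On $[\tau,\infty)$ it has $x,F\in[0,1]$ and $F$ nondecreasing, and $F_n(\infty)\to F(\infty)$. Put
\[
Q=\ell+D_LF,\qquad X=\sqrt{\lambda D_HD_L}\,e^{-t}x,\qquad \tilde r=\frac{bQ\sinh\phi-X}{\cosh^2\phi},
\]
where $\phi=\phi_t$. System \eqref{eq:ode} becomes $Q'=\tilde r\sinh\phi$ and $X'=-X-\tilde r$. Also $\phi'=-(b-1)\tanh\phi$. The functions
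\[
U=Q\cosh\phi,\qquad W=X-Q\sinh\phi
\]
therefore satisfy $U'=-W\tanh\phi$ and $W'=-U\tanh\phi$. Equivalently, $dU/d\phi=\nu W$ and $dW/d\phi=\nu U$. As $t\to\infty$, we have $\phi\to0$, $W\to0$ and $U\to Q(\infty)$. Hence
\[
U=Q(\infty)\cosh(\nu\phi),\qquad W=Q(\infty)\sinh(\nu\phi).
\]
At date $\tau$ we have $Q=\ell$ and $x=1$. There the identity $W/U=\tanh(\nu\phi)$ is equation \eqref{eq:start}, and the formula for $U$ gives
\begin{equation}\label{eq:Qinf}
Q(\infty)=\ell\,\frac{\cosh\phi_\tau}{\cosh(\nu\phi_\tau)} .
\end{equation}
Since $Q(\infty)\ge\ell$, a finite $\tau$ requires $\nu\le1$, that is, $b\ge2$. If $b=2$, it also requires $\lambda=2\ell/D_H$, by \eqref{eq:start}.

\paragraph{The cutoff $\hat p$ and the mistakes}
In a Random Stopping equilibrium each player is second in state $H$ with probability one half. So $\lambda h-\ell\le V\le\lambda(h-D_H/2)$, and therefore $\ell/h<\hat\lambda\le2\ell/D_H$. We may thus apply the preceding paragraph along subsequences, either to $\lambda_n=\hat\lambda$ or to fixed odds.

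Let $b\le2$. For $\lambda_n=\hat\lambda$, the limit is $2\ell/D_H$ if $\tau$ is finite. By \eqref{eq:top} and \eqref{eq:inf}, the same holds if $\tau$ is infinite. For fixed $\lambda<2\ell/D_H$, the equilibrium then exists for small $c$, and $\tau$ must be infinite. So $\varepsilon(c)\to0$ by \eqref{eq:inf}.

Let $b>2$, so that $\nu<1$. The ratio $\tanh(\nu\phi)/\tanh\phi$ lies in $(0,1)$. It increases in $\phi$, since its logarithmic derivative is $2\nu/\sinh(2\nu\phi)-2/\sinh(2\phi)>0$. So the right side of \eqref{eq:start} decreases in $\lambda$ and in $\tau$, while the left side increases in both. Thus $\hat\lambda_0$ is well defined, and each $\lambda<\hat\lambda_0$ has a unique solution $\tau$.

The function $G_0(\lambda,\cdot)$ is now strictly decreasing, and it is nonnegative at $\hat T$. So \eqref{eq:top} forces $\hat T=0$ at $\hat\lambda$, and every limit point of $\hat\lambda$ equals $\hat\lambda_0$. For fixed $\lambda<\hat\lambda_0$, the inequality $g(\hat T)\ge0$ gives $\lambda D_He^{(b-2)\hat T}\le b\ell$. So $\hat T$ is bounded and converges to the solution of \eqref{eq:start}. The limit of $\varepsilon(c)$ is $(Q(\infty)-\ell)/D_L$, which \eqref{eq:Qinf} evaluates. It is positive because $\nu<1$. \qed

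\section{Asymmetric equilibria: proof of Proposition~\ref{prop:asym}}

By Theorem~\ref{thm:list}, it suffices to show that every equilibrium is symmetric. By \eqref{eq:noS} and Lemma~\ref{lem:basic}(a), both players use only $R$-plans with dates in $[0,\bar T]$.

A subscript $i$ now marks functions computed from the strategy of player $i$, so $\tilde B_i$ is the payoff faced by her rival $j$. Let $q_i=\rho_i(0)$, let $V_i=\max\tilde B_i$, and let $O_i=\{t>0:\tilde B_i(t)=V_i\}$. On $(0,\infty)$, $d\rho_j$ is carried by $O_i$. If $t\in O_i$, comparison with slightly earlier dates shows that $\rho_i$ is continuous at $t$ and that $g_i(t)\ge0$.

\paragraph{Step 1: two observations}
Put $g_i^t(u)=G(\lambda,u,x_i(t),F_i(t))$. Then $g_i^t\ge G_q(\lambda,\cdot)$ for every $q\le q_i$. Stopping by player $i$ after $t$ raises $F_i$ and $F_{H,i}(u)=1-e^{-u}x_i(u)$, so it lowers her rival's payoffs. Hence
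\begin{equation}\label{eq:frozen}
\tilde B_i(u)\le B_i(t)+\int_t^ue^{-bv}g_i^t(v)\,dv\qquad\text{for }u>t .
\end{equation}
The same holds with $B_i$, $x_i$ and $F_i$ evaluated at $t-$. Strict concavity of $g_i^t$ and \eqref{eq:frozen} give the first observation.
\begin{itemize}
\item[(I)] If $t\in O_i$ and $\rho_i$ is constant just after $t$, then $g_i^t(t)=0$, $g_i^t<0$ on $(t,\infty)$, and $t=\max O_i$.
\end{itemize}
For $q\in[0,1)$, let $t_q$ be the starting date of the equilibrium $q$-phase at the prior $P(q)>p_0$. At that prior $G_q\ge0$ and $J_q=0$ at $t_q$, by \eqref{eq:V1} and \eqref{eq:top}. At our lower odds, therefore, $G_q(\lambda,t_q)>0$ and $J_q(\lambda,\cdot)>0$ just after $t_q$. This gives the second observation.
\begin{itemize}
\item[(II)] If $q_i<1$ and $\rho_i$ is constant on $[0,t]$ for some $t>t_{q_i}$, then $q_j=0$.
\end{itemize}

\paragraph{Step 2: common dates}
Let $t\in O_i$ not be the maximum of $O_i$. By (I), $O_j$ accumulates at $t$ from the right. By right-continuity $B_j(t)=V_j$, so $t$ is a nonmaximal point of $O_j$. Thus $O_1$ and $O_2$ have the same set $O$ of nonmaximal points, and no point of $O$ is isolated from the right.

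\paragraph{Step 3: the case $O=\emptyset$}
Each player uses at most one positive date. Say $q_1\le q_2$. If $q_1=1$, the profile is symmetric. Otherwise player 1 has an atom at some $s_1\in O_2$. By (I), $g_2^{s_1}\le0$ on $[s_1,\infty)$. But $g_2^{s_1}(t_{q_1})\ge G_{q_1}(\lambda,t_{q_1})>0$, so $s_1>t_{q_1}$. By (II), $q_2=0$, and hence $q_1=0$.

Both strategies are then pure, with distinct positive dates. Relabel them so that $s_1<s_2$. By (I), $G_0(\lambda,\cdot)<0$ after $s_1$. So \eqref{eq:frozen} at $s_1-$ gives $\tilde B_1(s_2)<B_1(s_1-)\le V_1$, a contradiction.

\paragraph{Step 4: the case $O\ne\emptyset$}
Let $\tau=\inf O$ and $\theta=\sup O$. Then $\tau<\theta$, $\theta\notin O$ and $O=O_i\cap(0,\theta)$ for both $i$. An atom in $(0,\theta)$ would lie in $O$, where both strategies are continuous. So both $B_i$ are continuous on $(0,\theta)$, and $O$ is relatively closed there. Having no point isolated from the right, $O$ contains $(\tau,\theta)$.

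On this interval both pairs $(x_i,F_i)$ solve \eqref{eq:ode}, starting from $(1-q_i,q_i)$, with $g_i\ge0$. If $q_1=q_2$, the two solutions coincide. If $q_i<q_j$, the gaps $x_i-x_j$ and $F_j-F_i$ are positive and increasing. In that case $x_i(\theta-)>x_j(\theta-)$ and $g_j(\theta-)>g_i(\theta-)\ge0$.

Suppose neither player has an atom at $\theta$. Then $\theta=\max O_1=\max O_2$, so $x_1(\theta)=x_2(\theta)=0$. Hence $q_1=q_2$, and the profile is symmetric.

Suppose instead that player $j$ has an atom at $\theta$. Then $\theta\in O_i$. The set $O_j$ has at most one point beyond $\theta$, so $\rho_i$ is constant just after $\theta$. By (I), $g_i(\theta)=0$ and $g_i^\theta<0$ after $\theta$. It follows that $q_i\le q_j$ and $x_i(\theta)\ge x_j(\theta-)>0$.

If $q_i=q_j$, then \eqref{eq:frozen} for player $j$ at $\theta-$ shows that $O_j$ has no point beyond $\theta$. This contradicts $x_i(\theta)>0$.

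If $q_i<q_j$, then (II) gives $\tau\le t_{q_i}$. The inequality $g_i^\theta(t_{q_i})\ge G_{q_i}(\lambda,t_{q_i})>0$ gives $t_{q_i}<\theta$. Apply Lemma~\ref{lem:compare}(a) at date $t_{q_i}$ to the $q_i$-phase at $P(q_i)$ and to $(x_i,F_i)$. Since $x_i(\theta)>0$, it yields $g_i(\theta)>0$, a contradiction. \qed

\end{document}
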